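\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\CC}{\mathcal C}
\newcommand{\p}{\mathsf p}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\sat}{\mathsf{sat}}

\begin{document}

\title[A Dwell-Time Law for Networks of Switched Systems]{A Dwell-Time Law for Symbolic Models of Networks of Dissipative Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study how slowly the subsystems of a network must switch, each on its own clock, for the network to admit finite approximately bisimilar models. The subsystems are discrete-time and nonlinear. Their modes are incrementally dissipative, with quadratically bounded storage functions and quadratic supply rates, and the coupling condition is imposed only with the modes frozen. We first attach to the normalized coupling matrix $M$ a function $\Psi_M$, the value of a prize-collecting tour. If the storage functions of different modes differ by a factor of at most $\mu\ge2$, then dwell time $\Psi_M(\mu^C)$ yields compositional symbolic models of every precision on compact state sets. Conversely, for large $\mu$, the worst-case overshoot is at least $\exp\Psi_M(\mu^c)$ for every $M$ and every dwell time. If $M$ is symmetric or skew-symmetric, a dwell time above $\Psi_M(\mu^c)$ is also necessary in the worst case, even for monolithic models. The constants $c,C$ depend only on the decay rate and input gain of the modes. We then give an explicit dwell time in terms of the singular values of $M$, which is optimal up to constants among such bounds. It is independent of the network size for low-rank couplings, dense couplings with weights of order $1/N$, and sufficiently good expanders. Finally, we obtain matching bounds for a family of networks ranging from the ring to the complete graph.
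\end{abstract}

\maketitle

\section{Introduction}

Symbolic models reduce controller synthesis for logic specifications to a finite problem. For a single switched system, their existence rests on the dwell-time principle \cite{Mor96,HM99}. If each mode contracts its own incremental Lyapunov function by $\kappa<1$, and these functions differ by a factor of at most $\mu$, then any dwell time above $\ln\mu/\ln(1/\kappa)$ gives approximately bisimilar symbolic models \cite{GPT10}. Slow switching alone pays for the mismatch between the modes.

Swikir and Zamani \cite{SZ19} brought this question to networks, in which every subsystem has its own modes and its own dwell-time counter. They use dissipativity theory \cite{AMP16} and multiply each storage function by a weight that grows with the counter. Related constructions exist under small-gain conditions \cite{SZ21}, for stochastic systems \cite{LZ22}, and for infinite networks \cite{SSNZ21}. The weights in \cite{SZ19,SZ21} span a ratio of at least $\mu$ and enter the supply rates or gains. The coupling condition therefore becomes stronger, however long the dwell time is. Stability of switched interconnections has also been studied for feedback loops \cite{ZH08,MA12,YL15} and for switching topologies with a common storage function \cite{JB25}.

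These works leave a basic question unanswered. Suppose that a network of $N$ subsystems passes the dissipativity test whenever its modes are frozen. How long a \emph{local} dwell time does it need? Since some subsystem may switch at every instant, the classical argument only gives $N\ln\mu/\ln(1/\kappa)$. We know of no earlier general improvement under this hypothesis.

In this paper, we answer the question for quadratically bounded storage functions and quadratic supply rates valid for all internal inputs (Definition~\ref{def:class}). Let $k^*(M,\mu)$ be the least local dwell time at which all such networks with compact state sets and coupling matrix $M$, $\|M\|\le1$, have symbolic models of every precision. We introduce the \emph{tour value} $\Psi_M$, which measures how much a perturbation can gain by travelling through $M$ to subsystems it has not yet used. For symmetric or skew-symmetric $M$ and large $\mu$, Theorem~\ref{thm:law} gives
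\[
\Psi_M(\mu^c)<k^*(M,\mu)\le\lceil\Psi_M(\mu^C)\rceil ,
\]
with $c,C$ independent of $M$, $N$, $\mu$, and the dimensions. The upper bound holds for every $M$ and is achieved by compositional models. For every $M$, the same two quantities bound the logarithm of the worst-case overshoot. This characterizes the families of couplings on which the dwell-time principle holds with size-independent constants (Corollary~\ref{cor:iff}).

We also prove an explicit bound. If $\bar\sigma_m$ is the mean of the $m$ largest singular values of $M$, then
\[
k^*(M,\mu)\le C\Big(\ln\mu+\max_{0\le m\le N}m\ln\big(C\sqrt\mu\,\bar\sigma_m\big)\Big).
\]
For large $\mu$ and scalar internal signals, every list of singular values belongs to a matrix attaining this bound up to constants. As a consequence, networks with weights of order $1/N$ have symbolic models whose dwell time, local size, and error in each subsystem do not depend on $N$. This includes networks that no counter-dependent storage function with a fixed quadratic supply rate can certify, at any dwell time (Remark~\ref{rem:old}). Finally, for large $\mu$ we find that $k^*$ has order $N\ln\mu$ on the ring and $N\ln(1+\sqrt\mu/N)$ on the complete graph. For a large fully connected network, the classical $\ln\mu$ is thus replaced by $\sqrt\mu$.

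The model and the quantization scheme are adapted from \cite{GPT10,SZ19}, but no theorem of those papers is used. The tour value is named after the prize-collecting salesman problem \cite{Bal89}. The singular-value estimate is related in spirit to classical estimates for Volterra operators \cite{GK70}.

\section{Notation and Preliminaries}

\subsection{Notation}
We write $[a;b]$ for an integer interval, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the induced matrix norm. For $x=[x_1;\ldots;x_N]$, put $|x|_{\rm rms}=|x|/\sqrt N$ and $|x|_{\max}=\max_i|x_i|$. A matrix is \emph{local} if it is block diagonal with one, possibly rectangular, block for each subsystem. Its \emph{support} is the set of subsystems whose block is nonzero. A \emph{contraction} is a matrix of norm at most one. The projection onto the coordinates of the subsystems in $J\subseteq[1;N]$ is $\Pi_J$. The singular values of $M$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $\bar\sigma_m=\frac1m\sum_{j\le m}\sigma_j$.

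Throughout, $\kappa\in(0,1)$ and $\gamma>0$ are fixed, $\mu\ge2$, and
\[
\rho=\kappa^{1/2},\qquad\lambda=\kappa^{1/4}.
\]
Unless stated otherwise, $c$, $C$, and $\mu_0$ are positive constants depending only on $\kappa$ and $\gamma$.

\subsection{Networks of Switched Systems and Transition Systems}

\begin{definition}
A network consists of a coupling matrix $M\in\R^{Nq\times Nq}$ with $\|M\|\le1$ and of $N$ subsystems. Subsystem $i$ has a state set $\X_i\subseteq\R^{n_i}$, a finite mode set $P_i$, maps $f_{ip}:\X_i\times\R^q\to\R^{n_i}$ for $p\in P_i$, and an internal output map $h_i:\X_i\to\R^q$. Let $\X=\prod_i\X_i$, $P=\prod_iP_i$, and $h(x)=[h_1(x_1);\ldots;h_N(x_N)]$. Under a switching signal $\p:\N\to P$, the runs satisfy
\[
x(k+1)=f_{\p(k)}(x(k)),\qquad f_p(x)_i=f_{ip_i}\big(x_i,(Mh(x))_i\big).
\]
We require $f_p(\X)\subseteq\X$ for all $p\in P$. Let $J_k=\{i:\p_i(k)\ne\p_i(k-1)\}$ for $k\ge1$. The signal has (local) dwell time $k_d\in\N_{\ge1}$ if any $k_d$ consecutive sets $J_k$ are pairwise disjoint.
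\end{definition}

The condition $\|M\|\le1$ is a choice of scale for the internal inputs. As in \cite{SZ19}, dwell time is enforced by counters. We use the next mode as the input, which makes the transition system deterministic.

\begin{definition}\label{def:ts}
The transition system of a network at dwell time $k_d$ has states $(x,p,l)\in\X\times P\times[0;k_d-1]^N$ and output $x$. An input $p'\in P$ is enabled if $p_i'=p_i$ whenever $l_i<k_d-1$. It leads to $(f_p(x),p',l')$, where $l_i'=0$ if $p_i'\ne p_i$, and $l_i'=\min\{l_i+1,k_d-1\}$ otherwise.

A symbolic model of precision $\varepsilon$ is a finite, possibly nondeterministic, transition system with input set $P$, together with a relation between concrete and symbolic states such that:
\begin{itemize}
\item every concrete state is related to some symbolic state;
\item the outputs of related states are at distance at most $\varepsilon$;
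\item every transition from either of two related states is matched by a transition from the other, with the same input and with related successors.
\end{itemize}
\end{definition}

Thus symbolic models are approximately bisimilar ones; one-sided over-approximations are not considered. Whether a given network has models of every precision does not depend on the norm used for outputs.

\section{Storage Functions and Tours}

We first state the dissipativity hypothesis.

\begin{definition}\label{def:class}
A network with coupling matrix $M$ belongs to $\CC(M,\mu)$ if there are a constant $\beta$, functions $S_{ip}$ on $\R^{n_i}\times\R^{n_i}$ with
\[
|x-\hat x|^2\le S_{ip}(x,\hat x)\le\beta^2|x-\hat x|^2,
\]
and quadratic forms $s_{ip}$ on $\R^q\times\R^q$ with $s_{ip}(v,0)\le\gamma^2|v|^2$, having the following properties. For all $i$, $p,p'\in P_i$, $x,\hat x\in\X_i$, and $w,\hat w\in\R^q$,
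\begin{gather}
|h_i(x)-h_i(\hat x)|^2\le S_{ip}(x,\hat x)\le\mu S_{ip'}(x,\hat x),\label{eq:mu}\\
S_{ip}\big(f_{ip}(x,w),f_{ip}(\hat x,\hat w)\big)\le\kappa S_{ip}(x,\hat x)+s_{ip}\big(w-\hat w,h_i(x)-h_i(\hat x)\big).\label{eq:diss}
\end{gather}
Moreover, for all $p\in P$ and $y\in\R^{Nq}$,
\begin{equation}\label{eq:lmi}
\sum_{i=1}^Ns_{ip_i}\big((My)_i,y_i\big)\le0 .
\end{equation}
\end{definition}

Condition \eqref{eq:lmi} is the matrix inequality of \cite{AMP16,SZ19}, written with the supply rates of the frozen modes. It does not involve $\mu$, and it is a single inequality when the supply rates do not depend on the mode.

For two runs $x,\hat x$ under the same signal, define
\[
\xi_i(k)=S_{i\p_i(k)}\big(x_i(k),\hat x_i(k)\big)^{1/2},\qquad V(k)=|\xi(k)| .
\]
The next lemma replaces the nonlinear network by a linear one with one state per subsystem. Unlike a small-gain comparison system, it retains the cancellations in \eqref{eq:lmi}.

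\begin{lemma}\label{lem:lin}
For any two runs of a network in $\CC(M,\mu)$ under the same signal,
\begin{equation}\label{eq:lin}
\xi(k)=\big(I+(\sqrt\mu-1)\Delta_k\big)U_k\,\xi(k-1),\qquad U_k=A_k+B_kMC_k .
\end{equation}
Here $\Delta_k$ is diagonal with entries in $[0,1]$ and support in $J_k$, the matrices $A_k,B_k,C_k$ are local, and $\|U_k\|\le\rho$, $\|B_k\|\le\gamma$, $\|C_k\|\le1$.
\end{lemma}

\begin{proof}
Put $p=\p(k-1)$, $\xi=\xi(k-1)$, and $y=h(x(k-1))-h(\hat x(k-1))$. By \eqref{eq:mu}, we can write $y_i=\xi_ic_i$ with $|c_i|\le1$, taking $c_i=0$ if $\xi_i=0$. Consider the quadratic form
\[
\mathcal Q_i(t,v)=\kappa t^2+s_{ip_i}(v,tc_i),\qquad(t,v)\in\R\times\R^q .
\]
Since the left side of \eqref{eq:diss} is nonnegative, $\mathcal Q_i(\xi_i,v)\ge0$ for all $v$. Hence $\mathcal Q_i$ is positive semidefinite. For $\xi_i>0$ this follows by homogeneity and continuity, and for $\xi_i=0$ from $\mathcal Q_i(t,v)=\kappa t^2+\mathcal Q_i(0,v)$.

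Let $z_i=(\xi_i,(My)_i)$ and $\zeta_i=\min\{\xi_i(k),\mathcal Q_i(z_i)^{1/2}\}$. By \eqref{eq:mu} and \eqref{eq:diss}, we have $\zeta_i\le\xi_i(k)\le\sqrt\mu\,\zeta_i$, and $\xi_i(k)=\zeta_i$ for $i\notin J_k$. Thus $\xi(k)=(I+(\sqrt\mu-1)\Delta_k)\zeta$ with $\Delta_k$ as claimed.

Let $\langle\cdot,\cdot\rangle_i$ be the bilinear form of $\mathcal Q_i$. Define $\varphi_i(z)=\zeta_i\langle z_i,z\rangle_i/\mathcal Q_i(z_i)$, or $\varphi_i=0$ if $\mathcal Q_i(z_i)=0$. Then $\varphi_i(z_i)=\zeta_i$, and $\varphi_i^2\le\mathcal Q_i$ by the Cauchy--Schwarz inequality. Write $\varphi_i(t,v)=a_it+b_i^Tv$. Setting $t=0$ shows that $|b_i|\le\gamma$. With $A_k=\diag(a_i)$, $B_k=\diag(b_i^T)$, and $C_k=\diag(c_i)$, we get $U_k\xi=\zeta$. Finally, for every $t\in\R^N$, condition \eqref{eq:lmi} applied to $C_kt$ gives
\[
|U_kt|^2\le\sum_i\mathcal Q_i\big(t_i,(MC_kt)_i\big)\le\kappa|t|^2 .\qedhere
\]
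\end{proof}

By \eqref{eq:lin}, a perturbation gains energy only where a switch occurs, and within one dwell time this happens at most once at each subsystem. This motivates the following notion.

\begin{definition}\label{def:tour}
A tour of length $n\ge0$ with $m$ marks is a sequence $D_0,\ldots,D_n$ of local contractions with $q\times q$ blocks, of which $m$ are marked and have pairwise disjoint supports. Its product is $W=D_nMD_{n-1}\cdots MD_0$. For $g\ge1$, the tour value of $M$ is
\[
\Psi_M(g)=\max_{\text{tours}}\ \ln\big(g^m\,2^{-n}\,\|W\|\big).
\]
\end{definition}

A tour with $W\ne0$ has $m\le N$, so only finitely many lengths compete, and the maximum exists by compactness. The function $\Psi_M$ is nondecreasing. Using the tour $D_0=I$ and the bound $2^{-n}\|W\|\le1$, we obtain
\begin{equation}\label{eq:psi}
\ln g\le\Psi_M(g)\le N\ln g,\qquad s\Psi_M(g)\le\Psi_M(g^s)\quad(s\ge1).
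\end{equation}

\begin{remark}
Let $q=1$. If the $D_t$ are projections onto single subsystems, a tour is a walk in the coupling graph. It earns $\ln g$ for each distinct vertex and pays $\ln(2/|M_{ij}|)$ for each step from $j$ to $i$. General tours also allow the perturbation to be spread over many subsystems, which matters for dense couplings.
\end{remark}

\section{Compositionality Results}

In this section, we look for $K\ge1$ and $k_d$ such that
\begin{equation}\label{eq:contr}
V(k)\le K\kappa^{k/8}V(0),\qquad k\in\N,
\end{equation}
for all pairs of runs under all signals with dwell time $k_d$. It suffices to show that
\begin{equation}\label{eq:window}
V(T)\le K\lambda^TV(0)\quad\text{whenever }J_1,\ldots,J_T\text{ are pairwise disjoint},
\end{equation}
and to take $k_d\ge8\ln K/\ln(1/\kappa)$. Indeed, then $K\lambda^{k_d}\le\kappa^{k_d/8}$, and \eqref{eq:contr} follows by applying \eqref{eq:window} to consecutive intervals of length $k_d$ and to the remainder.

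\subsection{A Dwell Time in Terms of Tours}
A \emph{polynomial} of degree $\ell$ and weight $L$ is a linear combination of products $D_nM\cdots MD_0$ with $n\le\ell$, whose coefficients have absolute values summing to at most $L$. Here the $D_t$ are local contractions of compatible sizes. The polynomial \emph{passes through} a set $J$ if each of these products has a factor $D_t$ supported in $J$.

\begin{lemma}\label{lem:exp}
For $0<r<r'<1$ and $\ell,L\ge1$, there is $a\ge1$, depending only on these four numbers, with the following property. Let $U_1,\ldots,U_T$ be polynomials of degree $\ell$ and weight $L$ with $\|U_k\|\le r$. Let $R_1,\ldots,R_T$ be polynomials of degree $\ell$ and weight $G\ge2$ passing through pairwise disjoint sets. Then
\[
\|(U_T+R_T)\cdots(U_1+R_1)\|\le e^{\Psi_M(G^a)}(r')^T .
\]
\end{lemma}

\begin{proof}
Let $X$ be one of the $2^T$ terms of the product, containing $m$ factors $R_k$. Since $\|R_k\|\le G$,
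\begin{equation}\label{eq:b1}
\|X\|\le r^{T-m}G^m .
\end{equation}
For a second bound, multiply out the polynomials and merge adjacent local factors. This writes $X$ as a combination, of weight $L^{T-m}G^m$, of products $W=D_nM\cdots MD_0$ with $n\le\ell T$. If two of the $m$ factors with disjoint supports are merged, then $W=0$. Otherwise $m$ of the $D_t$ have disjoint supports.

For $n\ge1$, replacing $D_n$ by $(D_n^TD_n)^{1/2}$ and $D_0$ by $(D_0D_0^T)^{1/2}$ changes neither the supports nor $\|W\|$, and produces a tour. Hence $\|W\|\le2^ng^{-m}e^{\Psi_M(g)}$ for all $g\ge1$. For $n=0$ we have $m\le1$, and the same bound follows from \eqref{eq:psi}. Therefore
\begin{equation}\label{eq:b2}
\|X\|\le L^{T-m}G^m2^{\ell T}g^{-m}e^{\Psi_M(g)} .
\end{equation}
Take the geometric mean of \eqref{eq:b1} and \eqref{eq:b2} with weights $1-\alpha$ and $\alpha$, and sum over all terms. By the binomial theorem, the result is
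\[
e^{\alpha\Psi_M(g)}\Big(r^{1-\alpha}(2^\ell L)^\alpha+2^{\ell\alpha}Gg^{-\alpha}\Big)^T .
\]
Choose $\alpha\in(0,1)$ so that the first summand is at most $(r+r')/2$. Then choose $a\ge1/\alpha$ with $2^{\ell+1-\alpha a}\le(r'-r)/2$, and set $g=G^a$. Since $G\ge2$, the second summand is at most $(r'-r)/2$.
\end{proof}

\begin{theorem}\label{thm:tour}
There is $C$ such that every network in $\CC(M,\mu)$ satisfies \eqref{eq:contr} with $K=\exp\Psi_M(\mu^C)$, for every $k_d\ge\Psi_M(\mu^C)$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:lin} we have $\|A_k\|\le\rho+\gamma$, so $U_k$ has degree one and weight $L=1+2\gamma$. The matrix $R_k=(\sqrt\mu-1)\Delta_kU_k$ has degree one and weight $G=\mu L$, and passes through $J_k$. Lemma~\ref{lem:exp} with $(r,r')=(\rho,\lambda)$ gives \eqref{eq:window} with $\ln K=\Psi_M((\mu L)^a)$. Since $\mu\ge2$, the number $(\mu L)^a$ is at most a fixed power of $\mu$. By \eqref{eq:psi}, the factor $8/\ln(1/\kappa)$ can be absorbed in the exponent.
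\end{proof}

For affine subsystems, no storage functions are needed. Uniform stability of the frozen networks is enough.

\begin{proposition}\label{prop:aff}
Consider an affine network with linear parts $\mathcal A_p=A_p+B_pMC_0$, where $A_p,B_p,C_0$ are local. Suppose that, for some $L\ge1$ and $\ell\in\N_{\ge1}$ and all $p\in P$,
\[
\|A_p\|+\|B_p\|\|C_0\|\le L,\qquad\|\mathcal A_p^\ell\|\le1/4 .
\]
There is $g$, depending only on $L$ and $\ell$, such that every signal with dwell time $k_d\ge\ell\lceil3\Psi_M(g)\rceil$ satisfies
\[
\|\mathcal A_{\p(k-1)}\cdots\mathcal A_{\p(0)}\|\le L^\ell e^{\Psi_M(g)}2^{-\lfloor k/\ell\rfloor/2}.
\]
\end{proposition}

\begin{proof}
Divide time into blocks of $\ell$ steps. If a block starts in mode $p$, its transition matrix is $\mathcal A_p^\ell+R$, where $R$ is a telescoping sum whose terms each contain a factor $\mathcal A_{\p(k)}-\mathcal A_p$. Thus $R$ has degree $\ell$ and weight $2\ell L^\ell$, and passes through the set of subsystems switching inside the block. For $T$ consecutive blocks with $T\ell\le k_d$, these sets are disjoint. Lemma~\ref{lem:exp} with $(r,r')=(1/4,1/2)$ bounds their product by $e^{\Psi_M(g)}2^{-T}$. For $T=\lceil3\Psi_M(g)\rceil$ this is at most $2^{-T/2}$. Iterate, and bound the last incomplete block by $L^\ell$.
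\end{proof}

\subsection{A Dwell Time in Terms of Singular Values}
For $g>0$, let
\[
\Phi_M(g)=\max_{0\le m\le N}m\ln(g\bar\sigma_m),
\]
where the term $m=0$ is zero. Write $\|M\|_*=\sum_j\sigma_j$. Since $m\ln(1+a/m)$ increases with $m$, and $\ln t\le t-1$,
\begin{equation}\label{eq:phi}
\Phi_M(g)\le N\ln\Big(1+\frac{g\|M\|_*}N\Big),\qquad\Phi_M(g)\le\sum_j\max\{g\sigma_j-1,0\}.
\end{equation}
In particular, $\Phi_M(g)$ is at most $g$ times the number of singular values above $1/g$.

\begin{theorem}\label{thm:spec}
Let
\[
H=\frac{\gamma\lambda}{(\lambda-\rho)^2}+\frac{2\gamma^2\lambda}{(\lambda-\rho)^3},\qquad K=\frac{2\sqrt\mu}{\lambda-\rho}\exp\Phi_M(4H\sqrt\mu).
\]
Every network in $\CC(M,\mu)$ satisfies \eqref{eq:contr} for every $k_d\ge8\ln K/\ln(1/\kappa)$.
\end{theorem}

\begin{proof}
We prove \eqref{eq:window}. Let $M_0$ be $M$ with its diagonal blocks set to zero. The block diagonal part of $M$ is the average of the matrices $EME$ with $E=\diag(\pm I_q)$, and the sum of the $m$ largest singular values is an orthogonally invariant norm \cite{Bha97}. For $M_0$ this sum is therefore at most $2m\bar\sigma_m$.

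Using a singular value decomposition, write $M_0=LR$, where the eigenvalues of both $LL^T$ and $R^TR$ are the singular values of $M_0$. Then $\|L\|\|R\|\le2$. Put
\[
a_k=\|\Pi_{J_k}L\|,\qquad b_k=\|R\,\Pi_{J_k}\| .
\]
If $J_k\ne\varnothing$, then $a_k^2=u_k^TLL^Tu_k$ for a unit vector $u_k$ supported in $J_k$. These vectors are orthonormal. By Ky Fan's principle \cite{Bha97}, the sum of a quadratic form over $m$ orthonormal vectors is at most the sum of its $m$ largest eigenvalues. Hence, for $m\le N$, any $m$ of the $a_k^2$ sum to at most $2m\bar\sigma_m$, and so do any $m$ of the $b_k^2$. The arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
\prod_{t=1}^ma_{k_t}b_{k_{t-1}}\le(2\bar\sigma_m)^m,\qquad1\le k_0<\cdots<k_m\le T.
\end{equation}

Next, write $U_k=A_k'+O_k$ with $O_k=B_kLRC_k$. Then $A_k'$ is the diagonal part of $U_k$, so $\|A_k'\|\le\rho$. For $j<k\le T$ and $n=k-j$, we claim that
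\begin{equation}\label{eq:hop}
\|\Pi_{J_k}U_k\cdots U_{j+1}\Pi_{J_j}\|\le H_na_kb_j,\qquad H_n=n\gamma\rho^{n-1}+n(n-1)\gamma^2\rho^{n-2}.
\end{equation}
Expand the product and group the terms by the positions of the first and last factors $O$. The term with no such factor vanishes, because $J_k\cap J_j=\varnothing$. The projections commute with local matrices, so each of the $n$ terms with exactly one factor $O$ has norm at most $\gamma\rho^{n-1}a_kb_j$. Each of the remaining $\binom n2$ groups sums to a product of the form
\[
\Pi_{J_k}A'\cdots A'\,O\,U\cdots U\,O\,A'\cdots A'\,\Pi_{J_j},
\]
whose norm is at most $\gamma^2\rho^{n-2}a_k\|R\|\|L\|b_j$. This proves \eqref{eq:hop}. Note that $\sum_{n\ge1}H_n\lambda^{-n}=H$.

Now expand the product of the $T$ matrices in \eqref{eq:lin}. The term without any $\Delta_k$ has norm at most $\lambda^T$. Consider the term containing $\Delta_{k_0},\ldots,\Delta_{k_m}$, with $m\ge0$. It vanishes if $m\ge N$. Otherwise, since $\Delta_k=\Pi_{J_k}\Delta_k\Pi_{J_k}$, inequalities \eqref{eq:amgm} and \eqref{eq:hop} bound its norm by
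\[
\mu^{(m+1)/2}\,\rho^{k_0}\rho^{T-k_m}\,(2\bar\sigma_m)^m\prod_{t=1}^mH_{k_t-k_{t-1}},
\]
where zeroth powers and empty products equal one. Use $\rho^{T-k_m}\le\lambda^{T-k_m}$ and sum over $k_0$ and the gaps $k_t-k_{t-1}$. This yields
\[
V(T)\le\lambda^T\Big(1+\frac{\rho\sqrt\mu}{\lambda-\rho}\sum_{m=0}^{N-1}(2H\sqrt\mu\,\bar\sigma_m)^m\Big)V(0).
\]
The $m$th summand is at most $2^{-m}\exp\Phi_M(4H\sqrt\mu)$, so the bracket is at most $K$.
\end{proof}

\section{Construction and Non-Existence of Symbolic Models}

\subsection{Construction}
Consider a network in $\CC(M,\mu)$ with compact state sets, and let $\eta>0$. Choose a finite $\eta$-net $\hat\X_i\subseteq\X_i$ and a finite $\eta$-net $\hat W_i$ of the bounded set $\{(Mh(x))_i:x\in\X\}$. The $i$th symbolic subsystem has state set $\hat\X_i\times P_i\times[0;k_d-1]$. Given $\hat w_i\in\hat W_i$, it moves to a point of $\hat\X_i$ nearest to $f_{ip_i}(\hat x_i,\hat w_i)$, and it updates its mode and counter as in Definition~\ref{def:ts}. The subsystems are interconnected by rounding $(Mh(\hat x))_i$ to a nearest point of $\hat W_i$. We call the result the \emph{compositional model}.

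The next proof uses a standard converse Lyapunov construction (cf.\ \cite{Ang02}).

\begin{proposition}\label{prop:model}
Let $|\cdot|_\bullet$ be $|\cdot|_{\rm rms}$ or $|\cdot|_{\max}$. Suppose that, for some $K'\ge1$ and $\alpha\in(0,1)$, all pairs of runs with dwell time $k_d$ satisfy
\[
|x(k)-\hat x(k)|_\bullet\le K'\alpha^k|x(0)-\hat x(0)|_\bullet .
\]
Then the compositional model has precision $\varepsilon=K'(1+2\gamma)\eta/(1-\alpha)$ in this norm. In particular, \eqref{eq:contr} gives this conclusion for $|\cdot|_{\rm rms}$, with $K'=\beta K$ and $\alpha=\kappa^{1/8}$.
\end{proposition}

\begin{proof}
By \eqref{eq:diss}, rounding the internal input changes $f_{ip_i}$ by at most $\gamma\eta$. Since $f_p(\hat x)\in\X$, the symbolic successor $\hat x'$ satisfies $|\hat x'-f_p(\hat x)|_\bullet\le(1+2\gamma)\eta$. Define
\[
\mathcal V_{p,l}(x,\hat x)=\sup\ \alpha^{-k}|x(k)-\hat x(k)|_\bullet ,
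\]
where $x(\cdot)$ and $\hat x(\cdot)$ are the concrete runs from $x$ and $\hat x$, and the supremum is over $k$ and the input sequences enabled from $(p,l)$. This is a metric lying between $|x-\hat x|_\bullet$ and $K'|x-\hat x|_\bullet$. For each transition, $\mathcal V_{p',l'}(f_p(x),f_p(\hat x))\le\alpha\mathcal V_{p,l}(x,\hat x)$. The triangle inequality gives
\[
\mathcal V_{p',l'}(f_p(x),\hat x')\le\alpha\mathcal V_{p,l}(x,\hat x)+K'(1+2\gamma)\eta .
\]
Relate $(x,p,l)$ to $(\hat x,p,l)$ when $\mathcal V_{p,l}(x,\hat x)\le\varepsilon$. Related states enable the same inputs, and the last inequality shows that their successors are related. Every concrete state is related to a symbolic one because $K'\eta\le\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:dense}
Suppose that the blocks of $M$ satisfy $\|M_{ij}\|\le\omega/N$. There are $k_d$ and $K''$, depending only on $\kappa,\gamma,\mu,q,\omega$, such that for every network in $\CC(M,\mu)$ with compact state sets, the compositional model at dwell time $k_d$ has precision $\beta K''\eta$ in $|\cdot|_{\max}$.
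\end{corollary}

\begin{proof}
We have $\sum_j\sigma_j^2\le q\omega^2$. Since $t-1\le t^2/4$, inequality \eqref{eq:phi} gives $\Phi_M(g)\le g^2q\omega^2/4$. By Theorem~\ref{thm:spec}, \eqref{eq:contr} holds with $K$ and $k_d$ depending only on the listed constants, and $\sqrt\mu\le K\le\kappa^{-k_d/8}$. Lemma~\ref{lem:lin} also gives
\begin{equation}\label{eq:local}
\xi_i(k)\le\pi_i(k)\Big(\rho\,\xi_i(k-1)+\gamma\sum_{j\ne i}\|M_{ij}\|\xi_j(k-1)\Big),
\end{equation}
where $\pi_i(k)=\sqrt\mu$ if $i\in J_k$, and $\pi_i(k)=1$ otherwise. The sum is at most $\omega V(k-1)/\sqrt N$. A product of $n$ consecutive $\pi_i(k)$ is at most $\sqrt\mu\,\kappa^{-n/8}$. Hence
\[
\xi_i(k)\le\sqrt\mu\Big(\kappa^{3k/8}+\frac{\gamma\omega K}\rho\sum_{j<k}\kappa^{3(k-j)/8}\kappa^{j/8}\Big)|\xi(0)|_{\max}.
\]
The bracket is at most $\kappa^{k/8}\big(1+\gamma\omega K/(\rho(1-\lambda))\big)$. Now apply Proposition~\ref{prop:model}.
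\end{proof}

If $\beta$, the dimensions, the diameters of the $\X_i$, and the numbers of modes are bounded, these symbolic subsystems have size independent of $N$ at each precision.

\subsection{Non-Existence}
We now show that every tour can be carried out by a network in $\CC(M,\mu)$. Put
\[
\delta=\min\{\sqrt\kappa/2,\gamma\},\qquad\theta=\delta^2<1/4 .
\]
A \emph{schedule} with $m$ marks is a sequence $Z_1,\ldots,Z_n$, $n\ge1$, in which each $Z_t$ equals $D_t$ or $D_tM$. The $D_t$ are local contractions with $q\times q$ blocks, of which $m$ are marked and have pairwise disjoint supports.

\begin{lemma}\label{lem:real}
For every schedule there is a network in $\CC(M,\mu)$ with two modes per subsystem and states $(z_i,a_i^0,a_i^1,b_i)\in[-1,1]^{1+3q}$, together with a signal in which every subsystem switches exactly every $2n$ steps, a run $x^*$, and $r_0>0$, such that the following holds. If, at a time divisible by $2n$, a run differs from $x^*$ only in the $b$-coordinates, by a vector $b$ with $|b|\le r_0$, then $V=|b|$ at that time. After $2n$ further steps, it differs from $x^*$ only in these coordinates, by
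\begin{equation}\label{eq:mono}
\theta^n\mu^{m/2}Z_n\cdots Z_1b .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sat$ be coordinatewise saturation to $[-1,1]$, and let $\psi_i:\R^{1+2q}\to\R^q$ be a $1$-Lipschitz map to be chosen. Subsystem $i$ has internal output $b$, and in mode $p\in\{0,1\}$ it evolves by
\begin{equation}\label{eq:gate}
\begin{aligned}
z^+&=\delta z+(1-\delta)p,&(a^p)^+&=\sat\big(\delta\psi_i(z,b,w)\big),\\
b^+&=\sat\big(\delta(a^p+\sqrt\mu\,a^{1-p})\big),\quad&(a^{1-p})^+&=0 .
\end{aligned}
\end{equation}
Denote increments by a tilde, and let
\[
S_{ip}=|\tilde z|^2+|\tilde a^p|^2+\mu|\tilde a^{1-p}|^2+|\tilde b|^2 .
\]
Then \eqref{eq:mu} holds, and
\begin{align*}
S_{ip}^+&\le\delta^2|\tilde z|^2+\delta^2\big(|\tilde z|^2+|\tilde b|^2+|\tilde w|^2\big)+2\delta^2\big(|\tilde a^p|^2+\mu|\tilde a^{1-p}|^2\big)\\
&=2\delta^2S_{ip}+\delta^2\big(|\tilde w|^2-|\tilde b|^2\big).
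\end{align*}
Since $2\delta^2\le\kappa$, $\delta\le\gamma$, and $\|M\|\le1$, the network belongs to $\CC(M,\mu)$.

If $i$ lies in the support of a marked $D_t$, let it switch at the times congruent to $2t-1$ modulo $2n$. Let all other subsystems switch at the multiples of $2n$. Extend the signal periodically to negative times. Then
\[
z_i^*(k)=(1-\delta)\sum_{j\ge1}\delta^{j-1}\p_i(k-j)
\]
solves the equation for $z$. As $\delta<1/2$, this number determines the whole past of $\p_i$, and hence $k$ modulo $4n$. Choose $r>0$ so that, for each $i$, the $4n$ values of $z_i^*$ are at least $2r$ apart.

For $|(b,w)|\le r$, prescribe $\psi_i(z_i^*(k),b,w)$ as follows. It is zero for odd $k$. For $k\equiv2t-2$ modulo $2n$, it is $(D_t)_{ii}b$ if $Z_t=D_t$, and $(D_t)_{ii}w$ if $Z_t=D_tM$. This partial map is a linear contraction on each ball. Its values have norm at most $r$, and different balls are at least $2r$ apart, so it is $1$-Lipschitz. By Kirszbraun's theorem \cite{Kir34}, it has a $1$-Lipschitz extension to $\R^{1+2q}$.

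The sequence $x_i^*=(z_i^*,0,0,0)$ is now a run. Suppose that the state at a time congruent to $2t-2$ is $(z^*,0,0,b)$, with $b$ small. One step later, subsystem $i$ has written $\delta(Z_tb)_i$ into $a_i^p$, where $p$ is the mode it used, and all outputs are zero. After one more step, both $a$-coordinates are zero again. The output is $\theta\sqrt\mu(Z_tb)_i$ if subsystem $i$ switched between the two steps, and $\theta(Z_tb)_i$ otherwise. If $D_t$ is marked, all subsystems in its support switch at that time; if not, none does. Thus the two steps multiply $b$ by $\theta\sqrt\mu Z_t$ or by $\theta Z_t$, respectively. Taking $r_0$ small enough that this applies for $n$ rounds gives \eqref{eq:mono}.
\end{proof}

\begin{proposition}\label{prop:none}
Suppose that the product $Z_n\cdots Z_1$ of a schedule with $m$ marks has a real eigenvalue $\nu>0$, and that
\[
E:=\ln\big(\theta^n\mu^{m/2}\nu\big)>0 .
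\]
Then there are a network in $\CC(M,\mu)$ with compact state sets and $\varepsilon>0$ such that no symbolic model of precision $\varepsilon$ exists at any dwell time $k_d\le2E/\ln(1/\theta)$.
\end{proposition}

\begin{proof}
Append $\lceil E/\ln(1/\theta)\rceil-1$ unmarked identity matrices to the schedule. Its new length $n'$ is at least $E/\ln(1/\theta)$, and the matrix in \eqref{eq:mono} still has a real eigenvalue $\Lambda>1$, with a unit eigenvector $v$. The signal of Lemma~\ref{lem:real} has dwell time $2n'\ge k_d$. It is therefore enabled when all counters start at $k_d-1$.

For $j\in\N$, let $x^{(j)}$ be $x^*(0)$ with $r_0\Lambda^{-j}v$ added to the $b$-coordinates. If $j<j'$, then at time $2n'j$ the runs from $x^{(j)}$ and $x^{(j')}$ are at distance at least $3\varepsilon:=r_0(1-\Lambda^{-1})$.

In a finite model of precision $\varepsilon$, two of these initial states would be related to the same symbolic state. The run from the first is matched by a symbolic run. That run is in turn matched by the unique run from the second with the same inputs. The two concrete runs would thus stay within $2\varepsilon$ of each other, a contradiction.
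\end{proof}

\begin{remark}\label{rem:pos}
If $q=1$ and $M$ has nonnegative entries, one can delete $z$ from \eqref{eq:gate} and take $\psi_i=(b+w)/2$. The subsystems are then identical, and linear apart from saturation. Their transition matrix over $2n$ steps dominates entrywise the absolute value of $(\theta/2)^n\mu^{m/2}Z_n\cdots Z_1$. Its norm and spectral radius are therefore at least as large, and the latter is an eigenvalue by the Perron--Frobenius theorem. For such $M$, the lower bounds below are attained by these simple subsystems, with $\theta/2$ in place of $\theta$.
\end{remark}

\subsection{The Dwell-Time Law}
Recall that $k^*(M,\mu)$ is the least dwell time at which every network in $\CC(M,\mu)$ with compact state sets has symbolic models of every precision. We can now state the main result.

\begin{theorem}\label{thm:law}
There are $c,C,\mu_0$, depending only on $\kappa$ and $\gamma$, such that the following hold for all $N$, $q$, $\|M\|\le1$, and $\mu\ge\mu_0$.
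\begin{itemize}
\item[(a)] We have
\[
k^*(M,\mu)\le\lceil\Psi_M(\mu^C)\rceil,\qquad k^*(M,\mu)\le C\big(\ln\mu+\Phi_M(C\sqrt\mu)\big),
\]
and compositional models achieve both bounds.
\item[(b)] Some network in $\CC(M,\mu)$ has two runs with $V(k)\ge e^{\Psi_M(\mu^c)}V(0)>0$ for some $k$, under a signal in which each subsystem switches only once.
\item[(c)] If $M^T=\pm M$, then $k^*(M,\mu)>\Psi_M(\mu^c)$.
\item[(d)] If $q=1$, some matrix $M'$ with the same singular values as $M$, possibly depending on $\mu$, satisfies $k^*(M',\mu)\ge c\big(\ln\mu+\Phi_M(c\sqrt\mu)\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:tour} and~\ref{thm:spec} and Proposition~\ref{prop:model}.

For (b) and (c), write $\theta=2^{-s}$, so that $s>2$. Put $g=\mu^{1/(4s)}$, $\mu_0=e^{4s}$, and $\Psi=\Psi_M(g)$. By \eqref{eq:psi}, $\Psi\ge1$. For an optimal tour $D_0,\ldots,D_n$ with product $W$,
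\begin{equation}\label{eq:gain}
\theta^{2n}\mu^{m/2}\|W\|^2\ge\big(g^m2^{-n}\|W\|\big)^{2s}=e^{2s\Psi}.
\end{equation}
Apply Lemma~\ref{lem:real} to the schedule $D_0,D_1M,\ldots,D_nM$, and freeze the signal after time $2n+2$. Each subsystem then switches once. A small perturbation along a leading right singular vector of $W$ is amplified by
\[
\theta^{n+1}\mu^{m/2}\|W\|\ge\theta e^{2s\Psi}=(e^{2\Psi}/2)^s\ge e^\Psi .
\]
This proves (b).

If $M^T=\pm M$, continue this schedule with the unmarked factors $D_n^T,D_{n-1}^TM^T,\ldots,D_0^TM^T$. The result is a schedule of length $2n+2$. Its product is $W^TW$, which has the eigenvalue $\|W\|^2$. By \eqref{eq:gain}, Proposition~\ref{prop:none} applies with $E\ge2s(\Psi-\ln2)$. Since $2E/\ln(1/\theta)\ge4(\Psi/\ln2-1)\ge\Psi$, part (c) follows.

For (d), the schedule consisting of one marked identity matrix has $E=\ln(\theta\sqrt\mu)\ge\frac14\ln\mu$ for any coupling. This settles the case $\Phi_M(\theta\sqrt\mu)=0$. Otherwise, let $m\ge1$ attain the maximum in $\Phi_M(\theta\sqrt\mu)$. By the Schur--Horn theorem \cite{Hor54}, there is a real symmetric $m\times m$ matrix with eigenvalues $\sigma_1,\ldots,\sigma_m$ and all diagonal entries equal to $\bar\sigma_m$. Shift its rows cyclically, and let $M'$ be its direct sum with $\diag(\sigma_{m+1},\ldots,\sigma_N)$. Then $M'_{t+1,t}=\bar\sigma_m$ for $t\in[1;m]$, with indices modulo $m$. The schedule $Z_t=\Pi_{\{t+1\}}M'$ has $m$ marks, and its product has the eigenvalue $\bar\sigma_m^m$. Thus $E=\Phi_M(\theta\sqrt\mu)$. Apply Proposition~\ref{prop:none} to both schedules.

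Finally, decreasing $c$ preserves (b)--(d), so one constant serves for all three.
\end{proof}

\begin{corollary}\label{cor:iff}
For a family $\mathcal M$ of coupling matrices of arbitrary sizes and norm at most one, the following are equivalent:
\begin{itemize}
\item[(i)] $\sup_{M\in\mathcal M}\Psi_M(g)<\infty$ for every $g\ge1$;
\item[(ii)] for every $\mu$, there are $k_d$ and $K$ such that \eqref{eq:contr} holds throughout $\CC(M,\mu)$ for all $M\in\mathcal M$.
\end{itemize}
If each $M\in\mathcal M$ is symmetric or skew-symmetric, they are also equivalent to:
\begin{itemize}
\item[(iii)] $\sup_{M\in\mathcal M}k^*(M,\mu)<\infty$ for every $\mu$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:tour} gives (i)$\Rightarrow$(ii), and Proposition~\ref{prop:model} gives (ii)$\Rightarrow$(iii). For the converses, choose $\mu\ge\mu_0$ with $\mu^c\ge g$ and use Theorem~\ref{thm:law}(b) and (c). Note that the signal in (b) has every dwell time.
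\end{proof}

\begin{remark}
Part (c) does not hold for all $M$. The one-way chain, whose only nonzero entries are $M_{i+1,i}=1$, has $\Psi_M(g)\ge N\ln(g/2)$. Yet applying \eqref{eq:local} along the chain gives exponential decay as soon as $k_d\ge4\ln\mu/\ln(1/\kappa)$. There, the cost appears only in the overshoot, which by (b) is exponential in $N$ for large $\mu$.
\end{remark}

\section{Case Study}

In this section $q=1$, and $\mathbf 1$ is the vector of ones.

\subsection{From the Ring to the Fully Connected Network}
Let $A\in\R^{r\times r}$ with $\|A\|\le1$. Suppose that the graph of $A$ has a closed walk, of length between $1$ and $2r$, that visits every vertex and uses only entries at least $\omega>0$. Replace each vertex by a cluster of $d$ subsystems:
\[
M=A\otimes\tfrac1d\mathbf 1\mathbf 1^T,\qquad N=rd .
\]
The case $r=1$, $A=1$ is the fully connected network. The case $d=1$ includes the directed ring and, by walking around a spanning tree, the normalized adjacency matrix of every connected graph of bounded degree. The ring and the complete graph are the two topologies treated in \cite{SZ19}.

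\begin{proposition}\label{prop:cluster}
There are $c,C,\mu_1>0$, depending only on $\kappa,\gamma,\omega$, such that for $\mu\ge\mu_1$,
\[
c\,N\ln\Big(1+\frac{\sqrt\mu}d\Big)\le k^*(M,\mu)\le C\,N\ln\Big(1+\frac{\sqrt\mu}d\Big).
\]
\end{proposition}

\begin{proof}
Multiplying $t$ by a constant changes $\ln(1+t)$ by at most a constant factor, and $N\ln(1+\sqrt\mu/d)\ge\frac12\ln\mu$. Since $\|M\|_*\le r$, the upper bound follows from Theorem~\ref{thm:law}(a) and \eqref{eq:phi}.

For the lower bound, put $G=\theta^2\omega^2\sqrt\mu/2$ and take $\mu_1$ so large that $G\ge e$. Let $u=\min\{d,\lfloor G/e\rfloor\}$. In each cluster, choose $u$ disjoint groups of $\lfloor d/u\rfloor\ge d/(2u)$ subsystems. Follow the closed walk $u$ times. During lap $j$, select and mark the $j$th group at one visit to each cluster, and select the whole cluster at the other visits.

Let $F_t$ be the set selected at step $t$, and let $Z_t=\Pi_{F_t}M$. This schedule has $ru$ marks and length at most $2ru$. With indices taken cyclically, $Z_t$ maps the indicator of $F_{t-1}$ to a multiple of the indicator of $F_t$, with factor at least $\omega\,\#F_{t-1}/d$. The product thus has an eigenvalue $\nu\ge\omega^{2ru}(2u)^{-ru}$, and $E\ge ru\ln(G/u)$.

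If $d\le G/e$, this gives $E\ge\frac12N\ln(1+G/d)$. Otherwise $u\ge G/(2e)$, and $E\ge ru\ge\frac1{2e}N\ln(1+G/d)$. Proposition~\ref{prop:none} completes the proof.
\end{proof}

\begin{remark}\label{rem:old}
The size-independent dwell time of the fully connected network cannot be obtained from storage functions with fixed supply rates, as used in \cite{SZ19}. Take $M=\frac1N\mathbf 1\mathbf 1^T$ with $N\ge2$, and the subsystems of Remark~\ref{rem:pos} with $G:=\theta\sqrt\mu/2>2$.

Suppose that, for some $k_d$, each subsystem has a nonnegative incremental storage function that may depend on the mode and counter and vanishes exactly on the diagonal. Suppose that its increase along each transition is bounded by a quadratic supply rate independent of mode and counter, and that these rates satisfy \eqref{eq:lmi}. Averaging over permutations, we may assume that they all equal $r_{11}v^2+2r_{12}vy+r_{22}y^2$. Then \eqref{eq:lmi} gives $r_{22}\le0$ and $r_{11}+2r_{12}+r_{22}\le0$.

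Compare the zero run of one subsystem with the run driven by the inputs $\epsilon,0,\epsilon$, with a switch at time $1$. For small $\epsilon>0$, the outputs are $0,0,G\epsilon$. The first step gives $r_{11}>0$, and the three steps together give the contradiction
\[
0\le2r_{11}+2Gr_{12}+G^2r_{22}\le(2-G)r_{11}+(G^2-G)r_{22}<0 .
\]
\end{remark}

\subsection{Expander Networks}
Let $M$ be the adjacency matrix of a connected $d$-regular graph, divided by $d$. Suppose that $\sigma_2\le2/\sqrt d$. For fixed $d\ge3$, a random regular graph has this property with probability tending to one \cite{Fri08}.

If $d\ge64H^2\mu$, then \eqref{eq:phi} gives $\Phi_M(4H\sqrt\mu)\le4H\sqrt\mu$. Hence $k^*(M,\mu)\le C\sqrt\mu$ for all $N$, by Theorem~\ref{thm:spec} and Proposition~\ref{prop:model}. If instead $d^2\le\theta^2\sqrt\mu/e$, a walk around a spanning tree gives a schedule with $E\ge N\ln(\theta^2\sqrt\mu/d^2)\ge N$, so that $k^*(M,\mu)\ge cN$. For fixed large $\mu$, raising the degree from one constant to another thus lowers the dwell time from linear in $N$ to bounded.

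\subsection{A Network with Many Large Singular Values}
The tour value can be bounded when $\Phi_M$ is not. Let $a=1/\sqrt3$, let $N$ be a power of two, and let $M$ be the $(\log_2N)$-fold Kronecker power of
\[
\frac12\begin{bmatrix}1+a&1-a\\1-a&1+a\end{bmatrix}.
\]
The singular value $a$ has multiplicity $\log_2N$, so $\Phi_M(g)$ is unbounded in $N$ for $g>\sqrt3$.

On the other hand, Bonami's inequality \cite{Bon70} states that $\|Mv\|_{L^4}\le\|v\|_{L^2}$ for the uniform probability measure. By H\"older's inequality, $\|\Pi_JM\|\le(\#J/N)^{1/4}$. A tour with $m\ge1$ marks among $D_1,\ldots,D_n$ therefore has $\|W\|\le m^{-m/4}$. Allowing one more mark at $D_0$ gives
\[
\Psi_M(g)\le\ln g+\frac{g^4}{4e}.
\]
By Corollary~\ref{cor:iff}, this family also has a size-independent dwell time.

\section{Conclusion}

In this work, we related the local dwell time of a network of incrementally dissipative switched systems to the tour value of its coupling matrix. Within the class of Definition~\ref{def:class}, for large $\mu$ and up to replacing $\mu$ by a fixed power, this value determines the worst-case overshoot for every coupling. For symmetric and skew-symmetric couplings, it determines in the same sense the dwell time at which symbolic models of every precision are guaranteed. We also derived a singular-value bound that is optimal up to constants, and obtained size-independent compositional models for dense networks. For general directed couplings, the upper bounds remain valid, but we have not determined the least dwell time when an arbitrarily large overshoot is allowed.

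\end{document}
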